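\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Minimax Rates and Client Sampling in Non-convex Federated Learning with Client-level Heterogeneous Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clients in federated learning often ask for different levels of differential privacy. Xu, Hu and Kotevska analyzed this setting for smooth non-convex losses with bounded gradient dissimilarity, and chose client sampling ratios by minimizing their convergence bound. That bound has an error floor which no number of clients or rounds removes, and it has no matching lower bound. We determine the optimal error under the same assumptions on the losses. It is the dissimilarity $\kappa^2$ times the value $\rho$ of a fractional knapsack problem in the clients' weights and budgets. When $\rho$ is small, our method TDPFed attains this error against a curious server, with clipping bias accounted for and without amplification by subsampling. In high dimension we prove a lower bound that matches up to an absolute constant for every budget profile. It allows private local computation and arbitrary aggregation. For models larger than the number of clients, both bounds extend, up to logarithmic factors, to arbitrary limits on how often each client participates. This identifies the optimal sampling rule: omit clients of small total weight, and sample each remaining client in proportion to the square of its weight divided by the square of its budget.
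\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} Learning (FL)~\cite{fedavg} trains a shared model on data that stay with the clients. Since model updates can reveal those data, FL is often combined with client-level \textit{differential privacy} (DP)~\cite{dp,dpfedavg}. Clients clip and perturb their updates, and \textit{secure aggregation}~\cite{secagg} lets the server see only the sum.

Clients need not agree on a privacy budget. Enforcing the smallest budget for everyone can be wasteful, which motivates \textit{heterogeneous DP} (HDP)~\cite{jorgensen,pfa}. Xu, Hu and Kotevska~\cite{gdpfed} studied client-level HDP with an honest-but-curious server. Their method, GDPFed, perturbs each budget group separately. Their main convergence result \cite[Theorem~2]{gdpfed} bounds the squared gradient norm for $L$-smooth losses with $(\beta,\kappa)$-bounded dissimilarity, and they minimize this bound numerically to obtain sampling ratios.

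However, that bound contains a term of at least $64L\kappa^2$ for every choice of budgets, rounds and clients. Moreover, ratios that minimize an upper bound need not minimize the achievable error. It thus remains open how small the error can be for a given budget profile, and which sampling ratios attain it.

In this work we answer both questions. Let $d$ be the model dimension, $\Delta$ the initial optimality gap, and $K=\lceil L\Delta/\kappa^2\rceil$. Give a client with budget $\epsilon_i$ that participates $N_i$ times the \textit{effective budget} $\epsilon_i\sqrt{\min\{1,N_i/K\}}$. Let $\rho$ be the largest share of the objective that can be held by clients whose effective budgets sum to about $\sqrt{dK\log(1/\delta)}$. Under the conditions stated below, the optimal squared gradient norm is of order $\kappa^2\rho$. Our contributions are the following.

\begin{itemize}
\item We propose \underline{T}hresholded \underline{D}ifferentially \underline{P}rivate \underline{Fed}erated Learning (TDPFed). It has error $O(\kappa^2\rho)$ whenever $\beta^2\rho$ is below an absolute constant. There is no further error floor and no bound on individual gradients is assumed. Privacy holds although the server knows whom it samples.
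\item We prove lower bounds for every profile of weights and budgets. Without participation limits they match up to an absolute constant, including the dependence on $L\Delta$ and $\log(1/\delta)$. With such limits they match up to logarithmic factors. To our knowledge, these are the first matching bounds for non-convex FL under HDP.
\item We characterize the optimal allocation of participation. With equal client weights, the strictest clients are omitted and the others are sampled in proportion to $1/\epsilon_i^2$, up to rounding.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} describes TDPFed and its privacy. Section~\ref{sec:rates} gives the convergence result, the lower bounds and the sampling rule. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs.

\section{System Settings and Preliminary}\label{sec:prelim}

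\subsection{Attack Model}
As in~\cite{gdpfed}, all parties follow the protocol but may try to learn about a target client. The server selects the \textit{cohort} of each round and therefore knows it. Secure aggregation is treated as an ideal primitive that reveals the sum of the cohort's messages. Up to half of each cohort may collude with the server.

\subsection{Federated Learning}
There are $n$ clients with losses $f_i:\mathbb R^d\to\mathbb R$ and public weights $p_i>0$ that sum to one. The objective is $f=\sum_ip_if_i$. The grouped objective of~\cite{gdpfed}, normalized, has $p_i=\omega_m$ for each client $i$ in group $m$. We write $p(S)=\sum_{i\in S}p_i$. Training starts at a public point $\theta^0$ with $f(\theta^0)-\inf f\le\Delta$.

The \textit{error} of an output $\hat\theta$ is $\Ex\|\nabla f(\hat\theta)\|^2$. The average over iterates used in~\cite{gdpfed} is the error of a uniformly chosen iterate. We write $\clip_C(u)$ for the projection of $u$ onto the Euclidean ball of radius $C$.

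\subsection{Differential Privacy}
\begin{definition}[Client-level HDP~\cite{dp,jorgensen}]
A mechanism $\mathcal M$ is private if, for each $i$, all inputs $\mathcal D,\mathcal D'$ that differ only in the data of client $i$, and every event $O$,
\[
\Pr[\mathcal M(\mathcal D)\in O]\le e^{\epsilon_i}\Pr[\mathcal M(\mathcal D')\in O]+\delta .
\]
\end{definition}
Adjacency is by replacement, which includes emptying a client's dataset. Privacy is required on all inputs, including those that violate our utility assumptions. We put $\ell=\log(1/\delta)$. Budgets are public and satisfy $0<\epsilon_i\le2\ell$, which covers the range in~\cite{gdpfed}.

\section{Related Work}\label{sec:related}

\subsection{Private Non-convex Optimization}
For a common budget $\epsilon$, let $\varphi=\sqrt{d\ell}/(n\epsilon)$. If all gradients are uniformly bounded, private versions of SPIDER~\cite{spider} reach error $O(\varphi^{4/3})$~\cite{arora,diff2}. Without such a bound, clipping introduces bias~\cite{das,koloskova}. Islamov et al.~\cite{islamov1,islamov2} control this bias by error feedback, with guarantees that depend on the largest initial client gradient.

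Under bounded dissimilarity, Xiang et al.~\cite{xiang} prove a lower bound of $\Omega(\kappa^2\varphi^2)$ in the fault-free case, while their upper bounds also assume bounded gradients. For a common budget, Theorem~\ref{thm:lower} gives $\Omega(\kappa^2\varphi)$ for all algorithms and the tight bound $\Omega(\kappa\sqrt{L\Delta}\,\varphi)$ for federated protocols, when $\varphi$ is small. The change from $\varphi^2$ to $\varphi$ is familiar from mean estimation with two moments~\cite{barber,narayanan}. Menart and Nikolov~\cite{menart} prove query lower bounds for private convex optimization.

We use several existing ideas. Estimating gradient differences along a binary tree is due to Arora et al.~\cite{arora}, and clipping at a private quantile to Andrew et al.~\cite{andrew}. Our hard objective adapts the hidden chains and smooth progress indicators of~\cite{carmon,arjevani}. We analyze it by inner-product tracing~\cite{tracing}, accumulate the scores over stages as in~\cite{interactive}, and obtain the factor $\sqrt\ell$ by the group-privacy argument of~\cite{between}.

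\subsection{FL with Heterogeneous Privacy Preferences}
Liu et al.~\cite{pfa} project the updates of strict clients onto a subspace learned from lenient ones. Xu, Zhang and Huang~\cite{xzh} optimize selection probabilities for record-level budgets and bounded gradients. Like GDPFed~\cite{gdpfed}, which is the closest work to ours, they minimize an upper bound that has a non-vanishing term.

For mean and frequency estimation, Chaudhuri and Courtade~\cite{chaudhuri} allow data and budgets to be arbitrarily correlated, as we do. Omitting the strictest users appears as a baseline in~\cite{jorgensen}, and Cyffers and Ziani~\cite{cyffers} compare it with affine mean estimators. We show that it is order-optimal for non-convex FL, and determine how to share participation among the remaining clients.

\section{Federated Learning with Thresholded Client-Level DP}\label{sec:method}

\subsection{TDPFed}
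The method uses $\Delta>0$ and the constants $L,\kappa,\beta,\zeta$ of Section~\ref{sec:conv}. Its privacy does not depend on their being correct. It also takes a \textit{participation allowance} $N_i\in\{0,1,\dots,\infty\}$ for each client. Put
\[
K=\lceil L\Delta/\kappa^2\rceil,\quad s_i=\min\{1,N_i/K\},\quad \tilde\epsilon_i=\epsilon_i\sqrt{s_i}.
\]

\begin{definition}[Hidden Weight]
For $u>0$ let
\[
\Psi(u)=\max\Big\{\sum_ip_ix_i:\ x\in[0,1]^n,\ \sum_i\tilde\epsilon_ix_i\le u\Big\}.
\]
Write $\Psi_\infty$ for the case where all $N_i=\infty$. The hidden weight is $\rho=\Psi(B)$, where $B=500\sqrt{dK\ell}$.
\end{definition}
The maximum is attained by filling coordinates in increasing order of $\tilde\epsilon_i/p_i$. Rescaling $x$ shows that $\Psi(cu)\le c\Psi(u)$ for $c\ge1$.

\begin{lemma}[Thresholding]\label{lem:threshold}
For $\gamma\ge\rho$, the set $X_\gamma=\{i:\gamma\tilde\epsilon_i<Bp_i\}$ has $p(X_\gamma)\le\gamma$.
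\end{lemma}
\begin{proof}
Let $u=\sum_{i\in X_\gamma}\tilde\epsilon_i$. If $u>B$, then $x=(B/u)\mathbf 1_{X_\gamma}$ is feasible and has value above $\gamma\ge\rho$, a contradiction. Hence $\mathbf 1_{X_\gamma}$ is feasible.
\end{proof}

Let $E=2^J$ be the largest power of two with $E\le1/\rho$. Put $T=KE$ and $\Lambda=\log_2(8nT^5)$. We analyze TDPFed when
\begin{equation}\label{eq:regime}
512\beta^2\rho\le1\qquad\text{and}\qquad d\ge\Lambda^2 .
\end{equation}
Then $E\ge256\beta^2$ and $\Lambda\ge\max\{43,J+9\}$. Taking $x$ constant in the definition of $\Psi$ gives
\begin{equation}\label{eq:E}
E\le1/\rho\le2n\ell/B,
\end{equation}
so $\Lambda=O(\log(nK))$ when $d\ge\ell$. The method has three components.

\textit{a) Sampling.} Clients in $X_{1/E}$ are omitted. The others are \textit{retained} and satisfy $Ep_i\le\tilde\epsilon_i/B$. Each round has a \textit{level} $j\in\{0,\dots,J\}$. A retained client joins a level-$j$ cohort independently with probability
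\[
q_{ij}=\min\{1,2^jq_i\},\qquad q_i=3\Lambda^3(s_i/E+Ep_i).
\]

\textit{b) Aggregation.} The call $\mathrm{Sum}(j,C,u_i)$ is one level-$j$ round with cohort $\mathcal S$. Each $i\in\mathcal S$ submits
\[
\frac{p_i}{q_{ij}}\clip_C(u_i)+\mathcal N\Big(0,\frac{2\sigma^2}{|\mathcal S|}I\Big),\quad
\sigma=\frac{2^{-j}C}{16(J-j+1)\sqrt d},
\]
and the server receives the sum. If $\mathcal S$ is empty, the server draws $\mathcal N(0,2\sigma^2I)$ itself.

\textit{c) Local gradients.} Define scales $\alpha_h=2^h\kappa/\sqrt E$ for $0\le h\le R=\lceil\log_2T\rceil$. To compute $\hat g_i(\theta)$, a client forms $\lceil8\Lambda\rceil$ independent averages, each of $\max\{1,\lceil144\Lambda^2d\zeta^2/\alpha_0^2\rceil\}$ stochastic gradients. It returns an average that lies within $\alpha_0/(3\Lambda)$ of more than half of them, or any average if none does. This is the usual median trick~\cite{hsu}. If $\zeta=0$, one gradient suffices.

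Algorithm~\ref{alg:main} combines these components. It plans $T_j=K2^{J-j-1}$ rounds of level $j<J$ and $T_J=2K$ rounds of level $J$.

\begin{algorithm}[t]
\small
\caption{TDPFed}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw the cohorts of all $K(E+1)$ planned rounds
\STATE \textbf{if} some client $i$ lies in more than $2T_jq_{ij}$ cohorts of some level $j$, \textbf{return} $\theta^0$\label{line:check}
\STATE $\theta_0\gets\theta^0$
\FOR{epoch $=1$ to $K$}
\STATE $M\gets\mathrm{Sum}\big(J,\sqrt\Lambda,(\mathbf 1\{\|\hat g_i(\theta_0)\|>8E\alpha_h\})_{h=0}^R\big)$
\STATE Let $h$ be least with $M_h\le2/E$ ($h=R$ if there is none)
\STATE $\alpha\gets\alpha_h$, \ $C\gets9E\alpha$
\FOR{$t=0$ to $E-1$}
\IF{$t=0$}
\STATE $v_0\gets\mathrm{Sum}(J,C,\hat g_i(\theta_0))$
\ELSE
\STATE Let $2^j$ be the largest power of two dividing $t$, and $t'\gets t-2^j$
\STATE $v_t\gets v_{t'}+\mathrm{Sum}\big(j,2^j\alpha,\clip_C\hat g_i(\theta_t)-\clip_C\hat g_i(\theta_{t'})\big)$
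\ENDIF
\STATE \textbf{if} $\|v_t\|\le9\alpha$, \textbf{return} $\theta_t$
\STATE $\theta_{t+1}\gets\theta_t-(\alpha/L)\,v_t/\|v_t\|$
\ENDFOR
\STATE $\theta_0\gets\theta_E$
\ENDFOR
\RETURN $\theta_0$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Analysis of TDPFed}
\begin{theorem}[Privacy and Participation of TDPFed]\label{thm:privacy}
Under \eqref{eq:regime}, the joint view of the server and the colluding clients is $(\epsilon_i,\delta)$-DP for every other client $i$. Client $i$ takes part in at most $3\Lambda^4(\min\{N_i,K\}+n\ell/d)$ rounds, and in none if $N_i=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:privacy}.
\end{proof}
\begin{remark}
The noise in \cite[Theorem~1]{gdpfed} is calibrated using amplification by subsampling, which relies on the adversary not knowing the cohorts. Theorem~\ref{thm:privacy} holds conditionally on all cohorts.
\end{remark}

\section{Minimax Rates and Optimal Client Sampling}\label{sec:rates}

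\subsection{Convergence Analysis of TDPFed}\label{sec:conv}
We use the three assumptions of~\cite{gdpfed}.
\begin{assumption}[$L$-Smoothness]\label{as:1}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Stochastic Gradients]\label{as:2}
Client $i$ can draw independent unbiased estimates of $\nabla f_i(\theta)$ with variance at most $\zeta^2$ in each coordinate.
\end{assumption}
\begin{assumption}[Bounded Dissimilarity]\label{as:3}
For constants $\beta\ge1$ and $\kappa>0$, and all $\theta$,
\[
\sum_ip_i\|\nabla f_i(\theta)\|^2\le\beta^2\|\nabla f(\theta)\|^2+\kappa^2 .
\]
\end{assumption}

\begin{theorem}[Convergence Result of TDPFed]\label{thm:upper}
Under Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:regime}, TDPFed uses at most $2K/\rho$ rounds and
\[
\Ex\|\nabla f(\hat\theta)\|^2\le1700\,\kappa^2\rho .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
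\end{proof}
\begin{remark}
The gradient noise $\zeta$ affects only the local work, which is $O(\Lambda+\Lambda^3d\zeta^2/(\kappa^2\rho))$ stochastic gradients per participation. With equal weights, budgets $\epsilon$ and allowances $N\ge1$, and with $\kappa^2\le L\Delta$, the error is
\[
O\bigg(\Big(\kappa\sqrt{L\Delta}+\frac{L\Delta}{\sqrt N}\Big)\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\bigg).
\]
Lowering the budgets of clients of total weight $w$, however far, raises $\rho$ by at most $w$.
\end{remark}

\subsection{Matching Lower Bounds}
\begin{definition}[Federated Protocol]
A federated protocol maintains a public transcript, which may contain random coins and determines each round's cohort. Each cohort member $i$ adaptively queries $(f_i,\nabla f_i)$ at points determined by the transcript and its own earlier answers. A trusted aggregator with private coins sees all answers so far and appends an arbitrary message. The output is a function of the transcript. On every input there are at most $Q$ queries, and client $i$ lies in at most $N_i$ cohorts. The protocol is private if its transcript is.
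\end{definition}
Local query points need not be published or be private. With exact gradients, the definition covers local steps, client memory, clipping, error feedback and sparsification. It contains GDPFed, and it contains TDPFed with $Q=2nT$. When all $N_i=\infty$ it also covers secret sampling, since the aggregator can poll everyone and discard answers.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There are absolute constants $c_0,c_1>0$ with the following property. Let $\kappa^2\le L\Delta$, $\delta\le\min\{c_0,n^{-1.1}\}$ and $d\ge c_1\ell$. Fix any weights and budgets. Over instances satisfying Assumptions~\ref{as:1}--\ref{as:3} with $\beta=1$ and $\zeta=0$, the worst-case error is at least
\begin{itemize}
\item[(a)] $c_0\kappa^2\Psi_\infty(\sqrt{d\ell})$ for every algorithm with private output, even one that sees all losses;
\item[(b)] $c_0\kappa^2\Psi_\infty(\sqrt{dK\ell})$ for every private federated protocol, if $d\ge c_1K\log^2(Qd)$;
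\item[(c)] $c_0\kappa^2\Psi(\sqrt{dK})$ for every private federated protocol with allowances $N_i$, if $d\ge c_1(n+K)\log(Qd)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Minimax Error]\label{cor:minimax}
Assume \eqref{eq:regime} and let $Q\ge2nT$. If all $N_i=\infty$ and the hypotheses of Theorem~\ref{thm:lower}(b) hold, the minimax error of private federated protocols is
\[
\Theta\Big(\kappa^2\,\Psi_\infty\big(\sqrt{dK\log(1/\delta)}\big)\Big).
\]
For general $N_i$, suppose that $d\ge n\ell$ and that the hypotheses of Theorem~\ref{thm:lower}(c) hold. Then TDPFed respects the allowances $6\Lambda^4N_i$, and its error is within a factor $O(\Lambda^2\sqrt\ell)$ of the minimax error under those allowances.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:privacy}--\ref{thm:lower} with $\Psi(cu)\le c\Psi(u)$. Multiplying the allowances by $6\Lambda^4$ multiplies the effective budgets by at most $\sqrt6\Lambda^2$.
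\end{proof}
\begin{remark}
Under Assumptions~\ref{as:1}--\ref{as:3} alone, no sparsifier can improve the worst-case dependence on $d$. This does not exclude gains on particular tasks, such as those reported in~\cite{gdpfed}. By part (a), even a trusted curator with unlimited computation can improve on TDPFed with $N_i=\infty$ by at most a factor $O(\sqrt K)$.
\end{remark}

\subsection{Optimal Client Sampling Ratios}
A client's average sampling ratio is proportional to the number of rounds it joins. The global sampling constraint of~\cite{gdpfed} fixes the total participation $N_{\rm tot}$. We keep this total and let cohort sizes vary between rounds. In the range of Corollary~\ref{cor:minimax}, $\rho$ determines the achievable error up to logarithmic factors, so we minimize it.

\begin{problem}[Optimal Participation]\label{prob}
Minimize $\rho$ over integers $N_i\ge0$ subject to $\sum_iN_i\le N_{\rm tot}$.
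\end{problem}

A \textit{$\gamma$-threshold design} sets $N_i=0$ on a set $X$ with $p(X)\le\gamma$, and has
\begin{equation}\label{eq:design}
N_i=\bigg\lceil\frac{KB^2}{\gamma^2}\cdot\frac{p_i^2}{\epsilon_i^2}\bigg\rceil\le K\qquad\text{for } i\notin X .
\end{equation}

\begin{corollary}[Optimal Sampling]
Every $\gamma$-threshold design has $\rho\le2\gamma$. Every choice of allowances with $\rho\le\gamma$ is coordinatewise at least some $\gamma$-threshold design. Hence a threshold design solves Problem~\ref{prob} within a factor of two.
\end{corollary}
\begin{proof}
Under \eqref{eq:design}, $p_i\le\gamma\tilde\epsilon_i/B$ outside $X$, so $\Psi(B)\le p(X)+\gamma$. Conversely, take $X=X_\gamma$ from Lemma~\ref{lem:threshold}. Outside $X$ we have $\min\{1,N_i/K\}\ge(Bp_i/(\gamma\epsilon_i))^2$, and $N_i$ and $K$ are integers.
\end{proof}
\begin{remark}
With equal weights, the cheapest design omits the $\lfloor\gamma n\rfloor$ strictest clients, so only the scalar $\gamma$ must be searched. Among retained clients, stricter ones are sampled more often. A client that delivers its weight in $N_i$ pieces has sensitivity proportional to $1/N_i$ in each, while composition costs only $\sqrt{N_i}$. The ratios found in~\cite{gdpfed} increase with the budget, but there the weights $\omega_m$, and hence the objective, change with the ratios.
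\end{remark}

\section{Conclusion}\label{sec:conclusion}
We replaced the convergence bound of GDPFed by the rate $\kappa^2\rho$, attained by a new method under the same assumptions on the losses. We proved this rate optimal for federated protocols in high dimension and derived the corresponding sampling rule. The results are theoretical, and the constants have not been optimized. The logarithmic gap under participation limits remains open, as does the factor $\sqrt K$ for a curator that releases only the final model.

\appendices

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
We use the following result~\cite{zcdp}. An adaptive composition of Gaussian mechanisms, whose ratios of $\ell_2$-sensitivity to noise standard deviation are at most fixed numbers $r_t$, is $(\varrho+2\sqrt{\varrho\ell},\delta)$-DP with $\varrho=\frac12\sum_tr_t^2$.

Condition on the cohorts, all mini-batch seeds and the colluders' noise. These are independent of the data. Nothing depends on client $i$ if it is omitted or if line~\ref{line:check} returns. Otherwise, consider a level-$j$ round containing $i$. The sum has sensitivity at most $2p_iC/q_{ij}$, and the non-colluding clients supply noise of variance at least $\sigma^2$. The ratio is at most $32\cdot2^j(J-j+1)\sqrt d\,p_i/q_{ij}$. There are at most $2T_jq_{ij}\le4K2^{J-j}q_{ij}$ such rounds, so
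\[
2\varrho\le4096\,dKp_i^2\sum_{j=0}^J\frac{2^{J+j}(J-j+1)^2}{q_{ij}} .
\]
Use $1/q_{ij}\le1+2^{-j}/q_i$ and $\sum_{k\ge0}2^{-k}(k+1)^2=12$. The sum over $j$ is at most $12E^2+E\Lambda^3/q_i\le13E^2/s_i$. Since $Ep_i\le\epsilon_i\sqrt{s_i}/B$, we get $\varrho\le\epsilon_i^2/(8\ell)$. As $\epsilon_i\le2\ell$,
\[
\varrho+2\sqrt{\varrho\ell}\le(1/4+1/\sqrt2)\,\epsilon_i\le\epsilon_i .
\]

A retained client joins at most
\[
\sum_j2T_j2^jq_i=(J+4)KEq_i\le3\Lambda^4(Ks_i+KE^2p_i)
\]
rounds. By \eqref{eq:E}, $KE^2p_i\le K(2n\ell/B)(2\ell/B)\le n\ell/d$. Clients with $N_i=0$ have $\tilde\epsilon_i=0$ and are omitted. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{A Good Event}
We analyze the run with line~\ref{line:check} disabled, and count a failed check as a bad event. Imagine that every retained client computes its message in every round. These messages are independent of that round's cohort.

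\textit{Cohorts.} If $q_{ij}=1$, the check for $(i,j)$ cannot fail. Otherwise the expected count is $T_j2^jq_i\ge\frac32\Lambda^3Ks_i\ge\frac32\Lambda^3$. By Chernoff's bound, the count exceeds twice its mean with probability at most $e^{-\Lambda}$.

\textit{Local estimates.} By Chebyshev's inequality, each average is within $\alpha_0/(6\Lambda)$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\Lambda}$. In that case
\begin{equation}\label{eq:local}
\|\hat g_i(\theta)-\nabla f_i(\theta)\|\le\alpha_0/(2\Lambda).
\end{equation}

\textit{Sampling.} Let $W_i$ be independent centered Euclidean vectors with $\|W_i\|\le b$ and $\sum_i\Ex\|W_i\|^2\le v$. Bernstein's inequality in Hilbert space~\cite{pinelis} states that
\[
\Pr\Big[\big\|\textstyle\sum_iW_i\big\|\ge x\Big]\le2\exp\big(-x^2/(2v+2bx/3)\big).
\]
In $\mathrm{Sum}(j,C,u_i)$, take $W_i=p_i(\mathbf 1\{i\in\mathcal S\}/q_{ij}-1)\clip_C(u_i)$ and put $g=2^{-j}C$. Terms with $q_{ij}=1$ vanish. Since $q_i\ge3\Lambda^3Ep_i$, we may take $b=g/(3\Lambda^3E)$ and $v=Cb\le g^2/(3\Lambda^3)$. Except with probability $2e^{-\Lambda}$,
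\begin{equation}\label{eq:sampling}
\big\|\textstyle\sum_iW_i\big\|\le2^{-j}C/\Lambda .
\end{equation}

\textit{Noise.} The vector $v_t$ is the sum of $v_0$ and at most one difference from each level $j<J$. Its total noise divided by $\alpha$ is therefore a centered isotropic Gaussian, with coordinate variance at most $2(81+\pi^2/6-1)/(256d)\le0.64/d$. Except with probability $e^{-\Lambda}$, the noise has norm at most $0.8\alpha(1+\sqrt{2\Lambda/d})\le\alpha$. Each coordinate of $M$ has noise variance $\Lambda/(128E^2d)\le1/(128E^2\Lambda)$. That noise is at most $1/(8E)$ in absolute value, except with probability $2e^{-\Lambda}$.

There are at most $nT$ cohort checks, $2nT$ local estimates, $2T$ rounds, $T$ vectors $v_t$ and $K\Lambda$ coordinates $M_h$. All the bounds thus hold except with probability $9nT\Lambda e^{-\Lambda}\le T^{-4}$. We work on this event until the last paragraph of the proof.

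\subsection{One Epoch}
Let $V(\theta)^2=E^{-1}\sum_ip_i\|\nabla f_i(\theta)\|^2$. Assumption~\ref{as:3} and $E\ge256\beta^2$ give
\begin{equation}\label{eq:V}
V(\theta)\le\alpha_0+\|\nabla f(\theta)\|/16 .
\end{equation}

\begin{lemma}\label{lem:epoch}
If an epoch starts with $f(\theta_0)\le f(\theta^0)$, then at each of its steps
\begin{align*}
\alpha&\le\max\{\alpha_0,V(\theta_t)/3\},\\
\|v_t-\nabla f(\theta_t)\|&\le3\alpha+2V(\theta_t).
\end{align*}
\end{lemma}
\begin{proof}
Let $O_h$ be the set of retained clients whose $h$-th indicator in the computation of $M$ equals one. The indicator vectors are not changed by clipping, since $R+1\le\Lambda$. By \eqref{eq:sampling} and the noise bound, $|M_h-p(O_h)|\le1/E$.

Smoothness gives $\|\nabla f(\theta_0)\|^2\le2L\Delta\le2T\alpha_0^2$, so $V(\theta_0)\le T\alpha_0\le\alpha_R$. Clients in $O_R$ have gradient norm above $7E\alpha_R$, so $p(O_R)\le1/E$ by Markov's inequality. Hence $M_R\le2/E$. The selected index $h$ thus satisfies $p(O_h)\le3/E$, and also $p(O_{h-1})>1/E$ if $h\ge1$.

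Throughout the epoch, $\|\nabla f_i(\theta_t)\|$ differs from the norm used in the indicators by at most $\alpha_0/(2\Lambda)+(E-1)\alpha\le E\alpha$. If $h\ge1$, every client in $O_{h-1}$ therefore has $\|\nabla f_i(\theta_t)\|\ge3E\alpha$. This gives $V(\theta_t)\ge3\alpha$ and proves the first claim.

Retained clients outside $O_h$ have $\|\nabla f_i(\theta_t)\|\le C$. Let $G(\theta)=\sum_{i\text{ retained}}p_i\clip_C\nabla f_i(\theta)$. By Lemma~\ref{lem:threshold}, $p(X_{1/E}\cup O_h)\le4/E$. The Cauchy--Schwarz inequality gives
\[
\|G(\theta_t)-\nabla f(\theta_t)\|\le\sum_{i\in X_{1/E}\cup O_h}p_i\|\nabla f_i(\theta_t)\|\le2V(\theta_t).
\]
Clipping is nonexpansive and $\|\theta_t-\theta_{t'}\|\le2^j\alpha/L$. With exact gradients, clipping the differences at $2^j\alpha$ would therefore have no effect, and the full weighted sums would telescope to $G(\theta_t)$. By \eqref{eq:local}, local estimation adds an error of at most $(2J+1)\alpha_0/(2\Lambda)\le\alpha$. By \eqref{eq:sampling}, sampling adds at most $(9+J)\alpha/\Lambda\le\alpha$. The noise adds at most $\alpha$.
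\end{proof}

\subsection{Descent and Termination}
Let $e_t=\|v_t-\nabla f(\theta_t)\|$. Lemma~\ref{lem:epoch} and \eqref{eq:V} give $e_t\le5\alpha+(\|v_t\|+e_t)/8$, that is, $e_t\le(40\alpha+\|v_t\|)/7$. If the algorithm does not stop, then $\|v_t\|>9\alpha$ and
\[
\langle\nabla f(\theta_t),v_t/\|v_t\|\rangle\ge\|v_t\|-e_t\ge2\alpha .
\]
The step then lowers $f$ by at least $3\alpha^2/(2L)\ge3\Delta/(2T)$. By induction, Lemma~\ref{lem:epoch} applies in every epoch. Since $T$ such steps are impossible, the algorithm stops at some $\hat\theta=\theta_t$ with $\|v_t\|\le9\alpha$. There,
\begin{align*}
\|\nabla f(\hat\theta)\|&\le12\alpha+2V(\hat\theta)\le12\alpha_0+6V(\hat\theta)\\
&\le18\alpha_0+\tfrac38\|\nabla f(\hat\theta)\|,
\end{align*}
so $\|\nabla f(\hat\theta)\|^2\le830\alpha_0^2$.

On every run, $\|\nabla f(\hat\theta)\|\le\sqrt{2T}\alpha_0+T\alpha_R\le3T^2\alpha_0$. The bad event thus contributes at most $9\alpha_0^2$ to the expectation. Finally, $\alpha_0^2=\kappa^2/E\le2\kappa^2\rho$, and the number of rounds is at most $K(E+1)\le2K/\rho$. \qed

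\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
A small set $S$ of clients will hold the information needed to make progress. Reaching a stationary point will require solving $K$ mean estimation problems in sequence, each of dimension about $d/2$. The transcript then correlates with the data of $S$ more than privacy allows. Throughout, $\theta^0=0$ and $r=1/20$. All implied constants are absolute.

\subsection{Units and Scores}
We partition $S$ into $U$ \textit{units}. A unit $b$ has budget $\epsilon_b=\sum_{i\in b}\epsilon_i$, and is either a single client or has $\epsilon_b\le\ell/20$. In both cases $\epsilon_b\le2\ell$. Changing its members one at a time shows that a private mechanism is $(\epsilon_b,\delta_b)$-DP for the unit, with $\delta_b=|b|\delta^{0.95}$. For small $c_0$ we have $\ell\ge1$ and
\[
\textstyle\sum_b\delta_b\le n\delta^{0.95}\le\delta^{0.04}\le0.01 .
\]
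Write $b(i)$ for the unit of $i$, and $\phi(\epsilon)=\min\{\epsilon,\sqrt\epsilon\}$.

\begin{lemma}\label{lem:score}
Let $Z,Z'\in[-z_0,z_0]$ have laws that satisfy the $(\epsilon,\delta)$-DP inequality in both directions. Suppose $Z'$ is symmetric and $|Z'|$ is stochastically dominated by $|\mathcal N(0,\sigma^2)|$. Then $\Ex Z\le3\sigma\phi(\epsilon)+2z_0\delta$.
\end{lemma}
\begin{proof}
We have $\Ex Z'_+=\Ex Z'_-\le\sigma/2$. Integrating both tails gives $\Ex Z\le\sigma\sinh\epsilon+2z_0\delta$, which suffices for $\epsilon\le1$. For $\epsilon>1$, use
\[
\Ex Z\le\int_0^\infty\min\{1,e^{\epsilon-x^2/(2\sigma^2)}\}\,dx+z_0\delta .
\]
The integral is at most $\sigma\sqrt{2\epsilon}+\sigma/\sqrt{2\epsilon}$.
\end{proof}

A \textit{stage} in dimension $D$ consists of independent vectors $\mu$ and $\xi_b$, one for each unit, all with law $\mathcal N(0,I_D/D)$. Put $z_b=\mu+\xi_b$ and $\bar z=\sum_bp(b)z_b/p(S)$. Call the stage \textit{typical} if, for all $b$,
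\[
\|\mu\|,\|\xi_b\|\in[0.95,1.05],\qquad|\langle\xi_b,\mu\rangle|\le r/2 .
\]
This fails with probability $O(U)e^{-\Omega(D)}$. It implies $\|z_b\|^2\le3$ and $\|\bar z\|^2\le3$.

Given $(z_b)_{b\in A}$, the vector $\mu$ is Gaussian with mean $\sum_{b\in A}z_b/(|A|+1)$ and covariance $I_D/(D(|A|+1))$. This remains true if $A$ is revealed adaptively, using revealed values and independent randomness, because the selection rule contributes no factor involving $\mu$ to the likelihood. Conditionally, therefore,
\[
\mu-\sum_{b\in A}\xi_b=(|A|+1)\mu-\sum_{b\in A}z_b\sim\mathcal N\Big(0,\frac{|A|+1}{D}I_D\Big).
\]
For any $y$ determined by the revealed values and the independent randomness,
\begin{equation}\label{eq:posterior}
\Pr\Big[\Big\langle\mu-\sum_{b\in A}\xi_b,\,y\Big\rangle>r\|y\|\Big]\le e^{-r^2D/(2U+2)} .
\end{equation}

\subsection{One Stage}
\begin{lemma}\label{lem:one}
Suppose $\sum_b\phi(\epsilon_b)\le\sqrt d/200$ and $U\le\sqrt d$. Then every algorithm with private output has error $\Omega(\kappa^2p(S))$ on some instance.
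\end{lemma}
\begin{proof}
Draw a stage with $D=d$. Put $\nu^2=\kappa^2p(S)/3$ and
\[
f_i(\theta)=\frac L2\|\theta\|^2-\mathbf 1\{i\in S\}\frac{\nu}{p(S)}\langle z_{b(i)},\theta\rangle .
\]
Then $\nabla f(\hat\theta)=\nu(y-\bar z)$ with $y=L\hat\theta/\nu$. For a typical stage, the weighted variance of the client gradients is at most $3\nu^2/p(S)=\kappa^2$, which is Assumption~\ref{as:3} with $\beta=1$. The gap is at most $3\nu^2/(2L)\le\Delta$.

Let $\mathcal E$ be the event that the stage is typical and $\langle\mu-\sum_b\xi_b,y\rangle\le r\|y\|$. By \eqref{eq:posterior}, $\Pr[\mathcal E^c]\le0.01/U$ when $c_1$ is large. Put $Y=y$ if $\|y\|\le2$ and $\langle y,\mu\rangle\ge0.8$, and $Y=0$ otherwise. Put $Z_b=\langle\xi_b,Y\rangle$ if this lies in $[-3,3]$, and $Z_b=0$ otherwise.

If $z_b$ is replaced by $0$ in the input, then $Y$ is independent of $\xi_b$. Lemma~\ref{lem:score} with $\sigma^2=1/d$ therefore gives $\Ex\sum_bZ_b\le0.015+0.06$.

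On $\mathcal E$ we have $\sum_bZ_b\ge0.7\cdot\mathbf 1\{Y\ne0\}$, while $\mathcal E^c$ contributes at least $-0.03$ to the expectation. Hence $\Pr[\mathcal E,\,Y\ne0]\le0.15$. On $\mathcal E$, the bound $\|y-\bar z\|\le r$ implies $\|y\|\le2$ and $\langle y,\mu\rangle\ge0.95^2-r/2-1.05r>0.8$, so it implies $Y\neq0$. With probability at least $3/4$, the stage is thus typical and $\|\nabla f(\hat\theta)\|>r\nu$. Averaging over typical stages gives the instance.
\end{proof}

\subsection{A Chain of Stages}
Let $D=\lfloor d/2\rfloor$ and $D'=\lfloor d/(2K)\rfloor$. Write $x=(y,w_1,\dots,w_K)$ with $y\in\mathbb R^D$ and $w_k\in\mathbb R^{D'}$, ignoring any remaining coordinates. Draw $K$ independent stages $(\mu_k,\xi_{b,k})$ in dimension $D$. Independently, draw points $a_k$ uniformly from the unit ball of $\mathbb R^{D'}$. The \textit{lock} and \textit{key} regions of stage $k$ are
\[
\mathcal L_k=\{\|y-\mu_k\|<r\},\qquad\mathcal K_k=\{\|w_k-a_k\|<1/2\}.
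\]

Let $\chi_{s,t}(u)$ be a smooth radial function with a fixed profile. It equals $1$ for $\|u\|\le s$ and $0$ for $\|u\|\ge t$, and has negative radial derivative in between. Let $H(u)=\sqrt{1+\|u\|^2}$. Let $P(y)=\vartheta(\|y\|)y/\|y\|$, where $\vartheta$ is smooth and concave, $\vartheta(s)=s$ on $[0,4]$, and $\vartheta$ is constant on $[5,\infty)$. The Jacobian $P'$ has norm at most one. The first two derivatives of all these maps are bounded independently of the dimension. Define
\begin{align*}
\psi_k&=\chi_{1/8,1/4}(w_k-a_k),\qquad\pi_k=(1-\psi_k)\prod_{l<k}\psi_l,\\
\Gamma_k&=\chi_{r/2,r}(y-\mu_k)\big[H(w_k-a_k)-H(w_k)-1\big],\\
F_0&=\frac{\|y\|^2}{2}+\sum_k\big[H(w_k)-A_0\chi_{1/16,1/2}(w_k-a_k)+\pi_k\Gamma_k\big],\\
G_z&=-\sum_k\pi_k\langle z_k,P(y)\rangle\qquad\text{for }z=(z_1,\dots,z_K).
\end{align*}
The bracket in $\Gamma_k$ lies in $[-2,0]$. The weights $\pi_k$ select the first unfinished stage. In that stage, $G_z$ pulls $y$ towards the lock, and inside the lock $\Gamma_k$ pulls $w_k$ towards the key.

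\begin{lemma}\label{lem:landscape}
There are absolute constants $A_0,A_1$ such that the following hold when all $\|z_k\|\le2$ and $\|\mu_k\|\le2$.
\begin{itemize}
\item[(i)] $F_0$ and $G_z$ are $A_1$-smooth, $\|\nabla G_z\|\le A_1$, and $F=F_0+G_z$ has $F(0)-\inf F\le A_1K$.
\item[(ii)] If also $\|z_k-\mu_k\|\le r/4$ for all $k$, then $\|\nabla F(x)\|\ge r/4$ for every $x\notin\bigcap_k\mathcal K_k$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) First let $\Phi=\sum_k\pi_kg_k$ with constants $|g_k|\le1$. Consider independent trials with success probabilities $\psi_k$. Then $\Phi$ is the expectation of $g_k$ at the first failure, with value $0$ if there is none. It is multilinear in $(\psi_k)$, and for $j<k$,
\[
\Big|\frac{\partial\Phi}{\partial\psi_j}\Big|\le2\prod_{l<j}\psi_l,\qquad
\Big|\frac{\partial^2\Phi}{\partial\psi_j\partial\psi_k}\Big|\le2\prod_{l<k,\,l\ne j}\psi_l .
\]
Since $1-\psi_j$ is nonnegative and has bounded Hessian, $\|\nabla\psi_j\|^2=O(1-\psi_j)$. These gradients lie in orthogonal blocks, so $\|\nabla\Phi\|^2=O(\sum_j\pi_j)=O(1)$. The diagonal blocks of $\nabla^2\Phi$ have norm $O(1)$. The squared Frobenius norm of the other blocks is at most a constant times
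\[
\sum_{j<k}(1-\psi_j)(1-\psi_k)\prod_{l<k,\,l\ne j}\psi_l .
\]
This is the probability of at least two failures, so it is at most one.

Now let the $g_k$ be functions whose values, gradients and Hessians are $O(1)$. The product rule and $\sum_k\pi_k\le1$ give the same bounds for $\sum_k\pi_kg_k$. For the cross term, note that $\sum_k\langle\nabla g_k,u\rangle\nabla\pi_k=O(1)$ for every unit vector $u$, by the constant case.

Apply this to $g_k=\Gamma_k$ and to $g_k=\langle z_k,P(y)\rangle$. The resulting bounds do not depend on $A_0$. The remaining terms of $F_0$ have a block-diagonal Hessian of norm $O(1+A_0)$. They can fall below their value at $0$ by at most $A_0K$. This proves (i).

(ii) Let $k$ be the first index with $\|w_k-a_k\|>1/8$. Suppose $\|w_k-a_k\|<1/4$. Then the term containing $A_0$ has $w_k$-gradient of norm $\Omega(A_0)$, and the other terms contribute $O(1)$. We fix $A_0$ so that the total has norm at least one.

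Otherwise $\psi_k=0$ and $\nabla\psi_k=0$. Hence $\pi_k=1$, all other $\pi_l$ vanish, and $\nabla_{w_k}\pi_l=0$ for every $l$. Thus
\[
\nabla_yF=y-P'(y)^{\!\top}z_k+\eta\,(y-\mu_k)
\]
for some $\eta\ge0$, with $\eta=0$ outside $\mathcal L_k$. If $\|y\|>4$, this vector has norm at least $2$. If $\|y\|\le4$ and $\|y-\mu_k\|\ge r/2$, it equals $(1+\eta)(y-\mu_k)+\mu_k-z_k$ and has norm at least $r/4$. Finally, if $\|y-\mu_k\|<r/2$, then
\[
\nabla_{w_k}F=\nabla H(w_k-a_k)-A_0\nabla\chi_{1/16,1/2}(w_k-a_k).
\]
Both terms, with their signs, point along $w_k-a_k$, and the first has norm at least $1/5$.
\end{proof}

\subsection{Tracing the Transcript}
\begin{lemma}\label{lem:chain}
Put $n_b=\min\{K,\sum_{i\in b}N_i\}$. Suppose that $p(b)\le10^{-4}p(S)$ for all $b$, that
\begin{equation}\label{eq:budget}
\textstyle\sum_b\phi(\epsilon_b)\sqrt{n_b}\le K\sqrt d/200,
\end{equation}
and that $d\ge c_2(U+K)\log(Qd)$ for a large absolute constant $c_2$. Then every private federated protocol has error $\Omega(\kappa^2p(S))$ on some instance.
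\end{lemma}
\begin{proof}
\textit{Step 1: the instance.} Put $\nu^2=\kappa^2p(S)/(4A_1^2)$ and $\lambda=2A_1\nu/(Lp(S))$. With $z_b=(z_{b,k})_k$, let
\[
f_i(\theta)=\nu\lambda\Big[F_0(\theta/\lambda)+\frac{\mathbf 1\{i\in S\}}{p(S)}G_{z_{b(i)}}(\theta/\lambda)\Big].
\]
Then $f(\theta)=\nu\lambda(F_0+G_{\bar z})(\theta/\lambda)$. If all stages are typical, Lemma~\ref{lem:landscape}(i) shows that each $f_i$ is $L$-smooth. The weighted variance of the gradients is at most $A_1^2\nu^2/p(S)\le\kappa^2$. The gap is at most $A_1K\nu\lambda=K\kappa^2/(2L)\le\Delta$. So the instance is valid.

We describe queries in the coordinates $x=\theta/\lambda$. Regard the output as one more query, made by the server in an extra round. Order queries by round, then by client, then by local time. Let $t_k$ and $y_k$ be the round and the $y$-part of the first query in $\mathcal L_k$, with $t_k=\infty$ if there is none. Put $t_0=1$, the first round. Let $I_k$ be the set of units that have a member in the cohort of some round in $[t_{k-1},t_k]$.

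\textit{Step 2: a good event.} Let $\mathcal E$ be the event that, for all $k$:
\begin{itemize}
\item[(E0)] stage $k$ is typical and $\|\bar z_k-\mu_k\|\le r/4$;
\item[(E1)] each query in $\mathcal K_k$ is preceded by a query in $\mathcal L_k$;
\item[(E2)] if $k\ge2$ and $t_k<\infty$, then $t_{k-1}<t_k$;
\item[(E3)] if $t_k<\infty$, then $\langle\mu_k-\sum_{b\in I_k}\xi_{b,k},y_k\rangle\le r\|y_k\|$.
\end{itemize}
The vector $\bar z_k-\mu_k$ is a centered Gaussian with covariance at most $10^{-4}I_D/D$. So (E0) fails with probability $O(KU)e^{-\Omega(d)}$. For the other events we fix $k$ and compare the real run with modified runs that use the same coins.

For (E1), replace $\psi_k$, $\Gamma_k$ and $\chi_{1/16,1/2}(w_k-a_k)$ by zero in all losses. This changes no answer outside $\mathcal L_k\cup\mathcal K_k$, and the modified run is independent of $a_k$. The first query violating (E1) also occurs in the modified run. Comparing volumes, the probability of a violation is at most $(Q+1)2^{-D'}$.

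For (E2), note that answers outside $\mathcal K_{k-1}$ do not depend on any $z_{b,k}$. Suppose that (E1) holds, $t_k<\infty$ and $t_k\le t_{k-1}$. Then no query before round $t_k$ lies in $\mathcal K_{k-1}\cup\mathcal L_k$. Let $b$ be the unit that makes the first query in $\mathcal L_k$, or any unit if that query is made from outside $S$. The same query occurs in the run where $\Gamma_k$ and all $z_{b',k}$ with $b'\ne b$ are replaced by zero, because its author sees the same transcript and the same answers. For fixed $b$, that run is independent of $\mu_k$ given $z_{b,k}$. The conditional law $\mathcal N(z_{b,k}/2,I_D/(2D))$ of $\mu_k$ gives mass $e^{-\Omega(D)}$ to every ball of radius $r$. A union bound over units and queries gives $O(UQ)e^{-\Omega(d)}$.

For (E3), replace only $\Gamma_k$ by zero. The two runs make the same queries up to and including the first one in $\mathcal L_k$. Condition on the coins, on all $a_l$ and on the other stages. In the modified run, reveal $z_{b,k}$ as soon as either of the following happens:
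\begin{itemize}
\item a member of $b$ has made a query in $\mathcal K_{k-1}$;
\item a member of $b$ is in the current cohort, and some query in $\mathcal L_{k-1}$ has been made.
\end{itemize}
For $k=1$, reveal it when a member of $b$ first joins a cohort. Each query is then determined by the values revealed before it, so \eqref{eq:posterior} applies to each of the at most $Q+1$ queries. On (E1) and (E2), the set revealed before the first query in $\mathcal L_k$ is exactly $I_k$. The failure probability is $O(Q)e^{-\Omega(d/U)}$.

Altogether, $\Pr[\mathcal E^c]\le O(KUQ)e^{-\Omega(d/(U+K))}\le0.01/U$ for large $c_2$.

\textit{Step 3: privacy bounds the scores.} Define $t_k^b$ and $y_k^b$ like $t_k$ and $y_k$, but ignore all queries by members of $b$, and put $t_0^b=1$. Let $Y_k^b=y_k^b$ if $t_k^b<\infty$ and a member of $b$ lies in the cohort of some round in $[t_{k-1}^b,t_k^b]$. Otherwise let $Y_k^b=0$. Put
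\[
Z_b=\textstyle\sum_k\langle\xi_{b,k},Y_k^b\rangle,
\]
and reset $Z_b$ to zero if $|Z_b|>K$ or $\sum_k\|Y_k^b\|^2>3n_b$.

Cohorts are public, and the queries of clients outside $b$ can be replayed from the transcript and their losses. Hence $(Y_k^b)_k$ is a function of the transcript and of the instance variables other than $\xi_b=(\xi_{b,k})_k$. Replace $z_b$ by zero in the input. This changes only the losses of the members of $b$, and it makes $(Y_k^b)_k$ independent of $\xi_b$. Lemma~\ref{lem:score} applies with $\sigma^2=3n_b/D\le9n_b/d$. By \eqref{eq:budget},
\begin{equation}\label{eq:sound}
\Ex\textstyle\sum_bZ_b\le0.045K+0.02K .
\end{equation}

\textit{Step 4: progress forces large scores.} Work on $\mathcal E$. If $t_k=\infty$, then all $Y_k^b$ vanish. If $t_k<\infty$, then (E0) and (E3) give
\[
\textstyle\sum_{b\in I_k}\langle\xi_{b,k},y_k\rangle\ge0.95\cdot0.9-1.1r=0.8 .
\]
We have $Y_k^b=y_k\mathbf 1\{b\in I_k\}$, except possibly for the units that made the first queries in $\mathcal L_{k-1}$ and $\mathcal L_k$. There are at most two such units, and they belong to $I_k$. Whenever $y=0$ or $\|y-\mu_k\|<r$, typicality gives $|\langle\xi_{b,k},y\rangle|\le0.1$. Each exception thus changes the sum by at most $0.2$, and
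\[
\textstyle\sum_b\langle\xi_{b,k},Y_k^b\rangle\ge0.4 .
\]

By (E2), each round lies in at most two of the intervals $[t_{k-1},t_k]$ with $t_k<\infty$. So $Y_k^b\ne0$ for at most $2n_b$ stages, and $\sum_k\|Y_k^b\|^2\le2n_b\cdot1.1^2\le3n_b$. Also $|Z_b|\le0.1K$. No score is therefore reset on $\mathcal E$. It follows that
\[
\Ex\textstyle\sum_bZ_b\ge0.4K\Pr[\mathcal E,\ \text{all }t_k<\infty]-0.01K .
\]
By \eqref{eq:sound}, the probability here is below $1/5$.

With probability at least $3/4$, the event $\mathcal E$ thus holds and some $t_k=\infty$. By (E1), the output then lies outside $\mathcal K_k$, and Lemma~\ref{lem:landscape}(ii) gives $\|\nabla f(\hat\theta)\|\ge r\nu/4$. Averaging over the instances that satisfy (E0) completes the proof.
\end{proof}

\subsection{Choosing the Clients}
For any $u>0$, let $S$ be the support of the greedy maximizer defining $\Psi(u)$. Then $p(S)\ge\Psi(u)$, and after removing one client $i_0$ the effective budgets in $S$ sum to at most $u$. Let $c_3\le1$ be a small absolute constant.

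For parts (a) and (b), take all $N_i=\infty$. Put $K'=1$ in (a) and $K'=K$ in (b), and let $u=c_3\sqrt{dK'\ell}$. Make $i_0$ and each client with $\epsilon_i\ge\ell/40$ a unit by itself. Pack the others greedily into units with budgets in $[\ell/40,\ell/20]$, leaving at most one smaller unit. Then $U\le40u/\ell+2$. For small $c_3$ and large $c_1$, we obtain $U\le\sqrt{dK'}$ and
\[
\textstyle\sum_b\phi(\epsilon_b)\sqrt{K'}\le U\sqrt{2\ell K'}\le K'\sqrt d/200 .
\]
In (b), the hypothesis on $d$ then gives $d\ge c_2(U+K)\log(Qd)$.

For part (c), let $u=c_3\sqrt{dK}$ and make every client of $S$ a unit. Then $U\le n$, so the dimension condition of Lemma~\ref{lem:chain} holds. For $b=\{i\}$ we have $\phi(\epsilon_b)\sqrt{n_b}\le\tilde\epsilon_i\sqrt K$. The left side of \eqref{eq:budget} is thus at most $c_3K\sqrt d+\sqrt{2\ell K}$, so \eqref{eq:budget} holds.

In (a), apply Lemma~\ref{lem:one}. In (b) and (c), suppose first that some unit has $p(b)>10^{-4}p(S)$. Since $\phi(\epsilon_b)\le\sqrt{2\ell}\le\sqrt d/200$, Lemma~\ref{lem:one} applies to that unit alone. If there is no such unit, apply Lemma~\ref{lem:chain}. In every case the error is $\Omega(\kappa^2p(S))$, and $p(S)\ge\Psi(u)\ge c_3\Psi(u/c_3)$. \qed

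\end{document}
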